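Claude

*Autonomous unpublished manuscript*

UDC 517.988

MATHEMATICS

# ON EQUATIONS WITH HEMICONTINUOUS ACCRETIVE OPERATORS AND ON THE CONVERGENCE OF MINIMIZING SEQUENCES

**Abstract.** Let $F$ be a hemicontinuous accretive operator defined on the whole of a real Banach space. We prove that $I+\lambda F$ is onto for every $\lambda>0$ if the space is separable, or reflexive, or has a Gâteaux differentiable norm. Such an operator need not be locally bounded. In an arbitrary Banach space the conclusion holds if $F$ is norm continuous on rays. With hemicontinuity alone it fails in a space $C(K)$ of density $\aleph_1$. We apply the positive result to the minimization of $\|F(x)-v\|$ and to the Cauchy problem.

Throughout, $E$ is a real Banach space and $D\subset E$ is a nonempty open set.

**Definition.** An operator $F:D\to E$ is *accretive* if
$$\|x-y+\lambda(F(x)-F(y))\|\ge\|x-y\|\qquad(x,y\in D,\ \lambda>0).$$
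It is *hemicontinuous* if $F(x+th)\rightharpoonup F(x)$ weakly as $t\downarrow0$, for all $x\in D$ and $h\in E$.

A minimization problem is *well posed* in Tikhonov's sense $(^1)$ when it has exactly one solution and all minimizing sequences converge to it in norm. Vainberg $(^2)$ established this property for two kinds of residual functionals. For Hammerstein equations with monotone operators he observed that hemicontinuity suffices. For the functional $\|F(x)-v\|$, with $F$ accretive in a space with differentiable norm, he assumed continuity.

This difference persists in the later theory. For monotone operators in reflexive spaces, the Minty–Browder theorem $(^{3,4})$ requires only hemicontinuity. Its accretive analogue is known for continuous operators in every Banach space, by Martin's theorem $(^5)$. For hemicontinuous operators it is known when $E^*$ is uniformly convex. In that case $F$ is locally bounded $(^6)$, hence demicontinuous (continuous from the norm to the weak topology), and the results of Kato and Browder $(^{7,8})$ apply. See also $(^{9,10})$. We know of no published theorem that covers hemicontinuous operators in $L^1(0,1)$, in $C[0,1]$, or in $l^2$ with an arbitrary equivalent norm. Renorming does not help, since it does not preserve accretivity.

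We show that the analogue holds in all separable, all reflexive and all smooth spaces, and that it is false in general.

**1.** Write $(\xi,x)$ for the value of $\xi\in E^*$ at $x$, and $J(h)$ for the subdifferential of the norm at $h$. Put
$$[h,w]=\lim_{s\downarrow0}\frac{\|h+sw\|-\|h\|}{s}=\max_{j\in J(h)}(j,w).$$
Accretivity means that $[x-y,F(x)-F(y)]\ge0$.

**Theorem 1.** *Let $F:D\to E$ be accretive and hemicontinuous, and let one of the following conditions hold.*

I. *$E$ is separable.*

II. *$E$ is reflexive.*

III. *$(j,F(x)-F(y))\ge0$ for all distinct $x,y\in D$ and **all** $j\in J(x-y)$. This is automatic if the norm is Gâteaux differentiable away from $0$.*

IV. *$\|F(x+th)-F(x)\|\to0$ as $t\downarrow0$, for all $x\in D$ and $h\in E$.*

*Then $(I+\lambda F)(D)$ is open for every $\lambda>0$. If $D=E$, then $I+\lambda F$ maps $E$ onto $E$.*

**Theorem 2.** *Let $E=C([-1,1]^{\omega_1})$, with the supremum norm. There is an accretive operator $F:E\to E$ with $\|F(x)\|\le1$, weakly continuous on every finite-dimensional subspace, such that for each $\lambda>0$ the range of $I+\lambda F$ contains $0$ but no other constant function.*

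Both conclusions of Theorem 1 fail for this operator. The space has density $\aleph_1$, so the density restriction in I cannot be relaxed.

A hemicontinuous monotone operator on an open set is demicontinuous $(^{11})$. This is not so for accretive operators. In Section 7 we give one that is unbounded near a point, in a separable space with a $C^1$ norm. Thus Theorem 1 does not reduce to a statement about demicontinuous operators.

**2.** For $v\in E$ put $f_v(x)=\|F(x)-v\|$.

**Theorem 3.** *Let $F:E\to E$ satisfy the hypotheses of Theorem 1, and suppose that $f_v(x_0)<\liminf_{\|x\|\to\infty}f_v(x)$ for some $x_0$. Then $\inf f_v=0$. If, in addition,*
$$\inf\{\|F(x)-F(y)\|:\ \|x\|,\|y\|\le R,\ \|x-y\|\ge\varepsilon\}>0\qquad(R,\varepsilon>0),\tag{1}$$
*then the problem of minimizing $f_v$ is well posed.*

**Corollary.** *Let $E$ have a Gâteaux differentiable norm, and let $U(x)=\|x\|\operatorname{grad}\|x\|$, $U(0)=0$. Let $F:E\to E$ be hemicontinuous, with*
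$$(U(x-y),F(x)-F(y))\ge m(R)\|x-y\|^2\qquad(\|x\|,\|y\|\le R),$$
*where $m$ is positive and nonincreasing and $\int_1^\infty m(t)\,dt=\infty$. Then for every $v$ the problem of minimizing $f_v$ is well posed, and the minimum is zero.*

This removes the continuity assumption from Theorem 4 of $(^2)$. For continuous operators the integral condition appears in Ray and Walker $(^{12})$.

**Theorem 4.** *Let $F:E\to E$ satisfy the hypotheses of Theorem 1. For each $x\in E$ there is exactly one Lipschitz, almost everywhere differentiable function $u:[0,\infty)\to E$ with $u(0)=x$ and $u'+F(u)=0$ almost everywhere. Its weak derivative exists for every $t$ and equals $-F(u(t))$.*

**3.** We shall use Ekeland's principle $(^{13})$ in the following form. Let $q$ be continuous and bounded below on a closed set $C\subset E$, and let $y\in C$, $\eta>0$. Then some $z\in C$ satisfies $q(z)+\eta\|z-y\|\le q(y)$ and minimizes $q+\eta\|\cdot-z\|$ on $C$.

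Conditions I–IV are needed only to obtain the following substitute for demicontinuity:

**(β)** *if $x_n\to x\in D$ and the sequence $F(x_n)$ is bounded, then $F(x_n)\rightharpoonup F(x)$.*

**Lemma 1.** *Under the hypotheses of Theorem 1, condition (β) holds.*

*Proof.* By translation we may assume $x=0$ and $F(0)=0$. Put $w_n=F(x_n)$, with $\|w_n\|\le M$, and suppose that $w_n$ does not tend weakly to zero. After passing to a subsequence,
$$(\xi,w_n)\ge c>0,\qquad \|x_n\|\le8^{-n}$$
for some $\xi$ of norm one. In case II we may also assume $w_n\rightharpoonup w\ne0$. Put $s_n=4^{-n}$.

Call $h\in E$ *good* if $\limsup_{t\downarrow0}[h,F(th)]\le0$. By hemicontinuity, every point of Gâteaux differentiability of the norm is good. In case IV every $h$ is good.

The same is true in case III. Indeed, for $h\ne0$ the weak* continuous functions $j\mapsto(j,F(th))$ on the weak* compact set $J(h)$ decrease to zero as $t\downarrow0$. By Dini's theorem they converge uniformly. The point $h=0$ is trivially good.

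We claim that for good $h$,
$$\limsup_{n\to\infty}\frac{\|h\|-\|h-s_nw_n\|}{s_n}\le0.\tag{2}$$
Fix a small $t>0$ and put $u=F(th)$. Accretivity at the points $th$ and $x_n$, with $\lambda=ts_n/2$, gives
$$\|h\|-\frac{2\|x_n\|}{t}\le\Big\|h+\frac{s_n}2(u-w_n)\Big\|\le\frac12\|h+s_nu\|+\frac12\|h-s_nw_n\|.$$
Since $\|x_n\|/s_n\to0$, the upper limit in (2) is at most $[h,F(th)]$. Letting $t\downarrow0$ proves (2).

In case II the norm is Fréchet differentiable on a dense set $(^{14})$. Choose such a point $h$ with $\|h-w\|<\|w\|/2$, and let $j$ be the derivative there. The quotient in (2) tends to $(j,w)\ge\|h\|-\|h-w\|>0$, a contradiction.

In the other cases we smooth the norm. Let $\theta_n,\theta'_k$ be independent random variables, uniform on $[0,1]$, and put
$$\zeta=\sum_{n\ge1}2^{-n}\theta_nw_n+\sum_{k\ge1}2^{-k}\theta'_ke_k .$$
In case I, $(e_k)$ is a dense sequence in the unit sphere. In cases III and IV we take $e_k=0$.

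For each $h$, the point $h+\zeta$ is almost surely good. This needs proof only in case I. A convex function on a line is differentiable outside a countable set. By Fubini's theorem, the norm almost surely has a two-sided derivative at $h+\zeta$ in every direction $e_k$. Then $J(h+\zeta)$ is a single point, so the norm is Gâteaux differentiable there.

Let $N(h)=\mathbb E\|h+\zeta\|$. The function $N-\xi$ is continuous and bounded below. Choose $0<\eta<c/M$. By Ekeland's principle, some $h$ minimizes $N-\xi+\eta\|\cdot-h\|$. Comparing $h$ with $h+s_nw_n$, we get
$$c-\eta M\le\mathbb E\,\varphi_n(h+\zeta),\qquad\text{where }\ \varphi_n(y)=\frac{\|y+s_nw_n\|-\|y\|}{s_n}.$$
We have $|\varphi_n|\le M$, and replacing $\zeta$ by $\zeta-s_nw_n$ amounts to shifting $\theta_n$ by $2^{-n}$. Hence
$$c-\eta M\le\mathbb E\,\frac{\|h+\zeta\|-\|h+\zeta-s_nw_n\|}{s_n}+2^{1-n}M.$$
By (2) and Fatou's lemma, the right side has a nonpositive upper limit. This contradicts the choice of $\eta$. ∎

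**4.** In this section and the next, $E$ is arbitrary, and $F:D\to E$ is accretive, hemicontinuous and satisfies (β). Two consequences will be used often.

- The sets $\{x:\|F(x)\|\le M\}$ are closed in $D$, by (β).
- For fixed $x$ and $h$, the norm $\|F(x+th)\|$ stays bounded as $t\downarrow0$, since weakly convergent sequences are bounded.

All these properties pass to operators of the form
$$A=\alpha I+\lambda F-v\qquad(\alpha\ge0,\ \lambda>0,\ v\in E).\tag{3}$$
If $y+\mu A(y)=p\in D$ and $\mu\ge0$, accretivity gives
$$\|y-p\|\le\mu\|A(p)\|,\qquad\|A(y)\|\le\|A(p)\|.\tag{4}$$

Call $x\in D$ *regular* if there is $\delta>0$ such that, for all $y\in D$, $\lambda>0$ and $v\in E$,
$$\|y-x\|<\delta,\quad\|y+\lambda F(y)-v\|<\delta\quad\Longrightarrow\quad v\in(I+\lambda F)(D).$$
The set $O$ of regular points is open. Let $x\in O$, with constant $\delta$, and let $A$ have the form (3). Dividing by $1+\mu\alpha$, we see that
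$$\mu>0,\quad\|x+\mu A(x)-p\|<\delta\quad\Longrightarrow\quad p\in(I+\mu A)(D).\tag{5}$$

**Lemma 2.** *Let $A$ have the form (3), let $t>0$, and let $p\in D$. Suppose that $D$ contains the closed ball with center $p$ and radius $t\|A(p)\|$. Then there are $\mu\in[0,t]$ and $y$ in this ball such that $y+\mu A(y)=p$, and either $\mu=t$ or $y\notin O$.*

*Proof.* Let $\Lambda$ be the set of $\mu\in[0,t]$ for which the equation has a solution $y_\mu$. It contains $0$. By accretivity and (4), the solution is unique, lies in the ball, and satisfies
$$\|y_\mu-y_\nu\|\le\|y_\nu+\mu A(y_\nu)-p\|=|\mu-\nu|\,\|A(y_\nu)\|\le|\mu-\nu|\,\|A(p)\|.$$
Together with (4) and (β), this shows that $\Lambda$ is closed. If all the points $y_\mu$ are regular, then (5) shows that $\Lambda$ is also open in $[0,t]$, so $t\in\Lambda$. ∎

The next lemma supplies a function that behaves like the distance to a solution, before any solution is known. Extending a resolvent as a Lipschitz map is Minty's device $(^3)$. We extend it in a larger space. Functions satisfying (6) are familiar from the theory of injective metric spaces $(^{15})$.

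**Lemma 3.** *Let $G=I+\lambda F-v$, where $\lambda>0$. There is a convex function $r:E\to[0,\infty)$ such that*
$$|r(x)-r(y)|\le\|x-y\|\le r(x)+r(y)\qquad(x,y\in E),\tag{6}$$
$$r(y+sG(y))\ge(1+s)\,r(y)\qquad(y\in D,\ s\ge0).\tag{7}$$
*In particular, $r(y)\le\|G(y)\|$ on $D$.*

*Proof.* Embed $E$ linearly and isometrically in some $l^\infty(\Gamma)$. For $t>0$, accretivity shows that $y+tG(y)\mapsto y$ is well defined and has Lipschitz constant at most $(1+t)^{-1}$. Real Lipschitz functions extend with the same constant $(^{16})$. Extending each coordinate, we obtain a contraction of $l^\infty(\Gamma)$.

Let $z_t$ be its fixed point, and put $r_t(x)=\|x-z_t\|$. This convex function satisfies (6). It satisfies (7) for $s=t$, and by convexity for all $s\ge t$. It follows that $r_t(y)\le\|G(y)\|$ on $D$, so the family $(r_t)$ is pointwise bounded on $E$. Take for $r$ a pointwise cluster point as $t\downarrow0$. ∎

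We also need a standard fact of Namioka type $(^{17})$, and include its proof.

**Lemma 4.** *Let $S\subset E$ be closed and nonempty, let $G:S\to E$ be demicontinuous, and let $\varepsilon>0$. Then some open set $W$ meets $S$ and satisfies $\operatorname{diam}G(W\cap S)\le\varepsilon$.*

*Proof.* Otherwise we can construct inductively a nonempty countable set $S_0\subset S$ with the following property: every ball of radius $1/n$ centered in $S_0$ contains two points of $S_0$ whose images are more than $\varepsilon$ apart.

The set $G(\overline{S_0})$ lies in the closed linear span of $G(S_0)$. It is therefore covered by countably many closed balls of radius $\varepsilon/2$. These balls are weakly closed, so their preimages are closed. By Baire's theorem one of the preimages has interior points relative to $\overline{S_0}$, a contradiction. ∎

**5.** The following proposition is the main step. We never assume that $F$ is bounded on an open set. Baire's theorem bounds it on a portion of the set of irregular points, and away from that set we use resolvents to keep it bounded.

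**Proposition.** *In an arbitrary Banach space, let $F:D\to E$ be accretive, hemicontinuous and satisfy (β). Then every point of $D$ is regular.*

*Proof.* Suppose that $Z=D\setminus O$ is nonempty. It is a Baire space, covered by the relatively closed sets on which $\|F\|\le n$. Hence there is an open ball $V$, with center $x_0\in Z$ and radius $3\delta$, such that $\overline V\subset D$ and $F$ is bounded on $Z\cap V$. We shall show that $x_0$ is regular with constant $\delta$, which is a contradiction.

Let $G=I+\lambda F-v$, and suppose that $\|y_0-x_0\|<\delta$ and $\|G(y_0)\|<\delta$. We must find a zero of $G$. Choose $M\ge\delta$ so that $\|G\|\le M/3$ on $Z\cap V$, and put
$$C=\{y\in\overline V:\ \|G(y)\|\le M\}.$$
This set is closed, it contains $y_0$ and $Z\cap V$, and $G$ is demicontinuous on it. Take $r$ from Lemma 3 and put $\rho=\inf_Er\ge0$. Then
$$r(y+sG(y))\ge r(y)+\rho s\qquad(y\in D,\ s\ge0).\tag{8}$$

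*Step 1. Moving within $C$.* Fix $z\in C\cap V$. For all small $t>0$ we construct $y_t\in C$ with
$$y_t+\mu_tG(y_t)=z-a_tG(z),\tag{9}$$
where
$$a_t=0,\ \ \mu_t=t\quad\text{if }z\in O;\qquad a_t=t,\ \ 0\le\mu_t\le t\quad\text{if }z\in Z.$$

For $z\in O$ this follows from (5) and (4).

For $z\in Z$ put $p_t=z-tG(z)$. Since $\|G(p_t)\|$ stays bounded, the closed ball with center $p_t$ and radius $t\|G(p_t)\|$ lies in $V$ for small $t$. Lemma 2 gives a solution $y_t\in V$ of (9), with $y_t\in Z$ or $\mu_t=t$. In the first case $y_t\in C$. In the second, accretivity gives $\|y_t-z\|\le2t\|G(z)\|$. Then (9) gives $\|G(y_t)\|\le3\|G(z)\|\le M$, and again $y_t\in C$.

Put $\tau_t=a_t+\mu_t$. In all cases
$$t\le\tau_t\le2t,\qquad\|y_t-z\|\le M\tau_t,\qquad G(y_t)\rightharpoonup G(z)\quad(t\downarrow0).\tag{10}$$

*Step 2. A condition at approximate minima.* For $\sigma<\rho$ let
$$S_\sigma=\{z\in V:\ (\xi,G(z))<\sigma\ \text{ for some }\xi\in\partial r(z)\}.$$
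This set lies in $Z\cap V$. To see this, let $z\in O\cap V$ and $\xi\in\partial r(z)$. For small $t$, solve $y_t+tG(y_t)=z$ by (5). Then (8) gives
$$-t(\xi,G(y_t))\le r(y_t)-r(z)\le-\rho t.$$
By (4) and (β) we may pass to the limit and obtain $(\xi,G(z))\ge\rho$.

We next prove the following assertion, for any $\xi\in E^*$ and $\eta>0$.

($*$) *If $z\in(C\cap V)\setminus S_\sigma$ minimizes $r-\xi+\eta\|\cdot-z\|$ on $C$, then $\sigma\le(\xi,G(z))+\eta M$.*

Since $z\notin S_\sigma$, the one-sided derivative of $r$ at $z$ in the direction $-G(z)$ is at most $-\sigma$. For the points of Step 1, (8) and (9) therefore give
$$r(y_t)\le r(z-a_tG(z))-\rho\mu_t\le r(z)-\sigma\tau_t+o(t).$$
By (9) and (10), $(\xi,y_t-z)=-\tau_t(\xi,G(z))+o(t)$. The minimality of $z$ now yields
$$0\le\tau_t\big(-\sigma+(\xi,G(z))+\eta M\big)+o(t),$$
and ($*$) follows.

*Step 3. The sets $S_\sigma$ are empty.* Suppose that $S_\sigma\ne\varnothing$, and put $\varepsilon=(\rho-\sigma)/2$. Apply Lemma 4 to $\overline{S_\sigma}\subset C$. We obtain an open set $W$ that meets $S_\sigma$, with $\operatorname{diam}G(W\cap S_\sigma)\le\varepsilon$.

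Fix $x\in W\cap S_\sigma$ and put $w=G(x)$. Let $\xi$ minimize $(\xi,w)$ over the weak* compact set $\partial r(x)$. Then $(\xi,w)<\sigma$, and the one-sided derivative of $r$ at $x$ in the direction $-w$ equals $-(\xi,w)$. Thus the function
$$q(y)=r(y)-r(x)-(\xi,y-x)$$
is nonnegative and satisfies $q(x-tw)=o(t)$.

Apply Step 1 at the point $x\in Z\cap V$. By (8) and (9),
$$0\le q(y_t)\le q(x-tw)-\mu_t\big(\rho-(\xi,G(y_t))\big).$$
The last bracket tends to $\rho-(\xi,w)>0$. Hence
$$\mu_t=o(t),\qquad q(y_t)=o(t),\qquad\|y_t-(x-tw)\|\le M\mu_t=o(t).$$

Fix $\eta>0$ with $(\xi,w)+\eta M<\sigma$. Ekeland's principle, started at $y_t$, gives a point $z_t\in C$ that minimizes $q+\eta\|\cdot-z_t\|$ on $C$, with $\eta\|z_t-y_t\|\le q(y_t)$. Therefore
$$\|z_t-(x-tw)\|=o(t).\tag{11}$$
For small $t$ we have $z_t\in V\cap W$. We also have $(\xi,G(z_t))+\eta M<\sigma$, because $G$ is demicontinuous on $C$. By ($*$), $z_t\in S_\sigma$. Consequently $\|G(z_t)-w\|\le\varepsilon$.

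Now (11), (8) and (6) give
$$r(x)-t(\xi,w)+\rho t-o(t)\le r(z_t)+\rho t\le r(z_t+tG(z_t))\le r(x)+\varepsilon t+o(t).$$
So $\rho-(\xi,w)\le\varepsilon$. This is impossible, since $\rho-(\xi,w)>\rho-\sigma=2\varepsilon$.

*Step 4. The zero of $G$.* Suppose that $\rho>0$. Take $\sigma=\rho/2$ and $0<\eta<\sigma/M$. Apply Ekeland's principle to $r$ on $C$, starting at $y_0$. The resulting point $z$ satisfies $r(z)\le r(y_0)<\delta$. By (6), $\|z-y_0\|<2\delta$, so $z\in V$. Step 3 and ($*$), with $\xi=0$, give $\sigma\le\eta M$, a contradiction.

Hence $\rho=0$. By (6), a minimizing sequence for $r$ converges to a point $x^*$, and $r=\|\cdot-x^*\|$. Since $r(y_0)<\delta$, we have $x^*\in V$. The set $\partial r(x^*)$ is the whole unit ball of $E^*$. By Step 3, $(\xi,G(x^*))\ge0$ for every $\xi$ in this ball. Thus $G(x^*)=0$. ∎

*Proof of Theorem 1.* By Lemma 1 and the Proposition, all points of $D$ are regular, so $(I+\lambda F)(D)$ is open. If $D=E$, Lemma 2 with $A=F$ and $t=\lambda$ solves $y+\lambda F(y)=p$ for every $p$. ∎

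**6.** We turn to the consequences stated in Section 2.

*Proof of Theorem 3.* By Theorem 1 there are points $x_n$ with $x_n+n(F(x_n)-v)=x_0$. By (4), $f_v(x_n)\le f_v(x_0)$, so the sequence $(x_n)$ is bounded. Hence $f_v(x_n)=\|x_n-x_0\|/n\to0$.

Every minimizing sequence is likewise bounded. Under (1) it is a Cauchy sequence, and by (β) its limit solves $F(x)=v$. By (1) this solution is unique. ∎

*Proof of the Corollary.* Conditions III and (1) are immediate. For $\|h\|=1$, add the inequalities for consecutive points of the list $0,h,2h,\dots,\lfloor R\rfloor h,Rh$. This gives
$$\|F(Rh)-F(0)\|\ge(U(h),F(Rh)-F(0))\ge\sum_{1\le i\le R}m(i)\to\infty\qquad(R\to\infty).$$
So Theorem 3 applies to every $v$. ∎

*Proof of Theorem 4.* For $\tau>0$ define $x_0=x$ and $x_k+\tau F(x_k)=x_{k-1}$, and put $u_\tau(t)=x_{\lceil t/\tau\rceil}$. The Crandall–Liggett theorem $(^{18})$ states that, when $F$ is accretive and all the maps $I+\tau F$ are onto, $u_\tau$ converges locally uniformly to a continuous function $u$ as $\tau\downarrow0$.

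By (4), $\|F(u_\tau(t))\|\le\|F(x)\|$. By (β), $F(u_\tau(t))\rightharpoonup F(u(t))$, and $F\circ u$ is bounded and weakly continuous. In particular it is locally Bochner integrable. Apply a linear functional to the identity $x_k=x-\int_0^{k\tau}F(u_\tau(s))\,ds$ and use dominated convergence. We obtain
$$u(t)=x-\int_0^tF(u(s))\,ds,$$
which gives existence and the assertion about the weak derivative.

If $d$ is the difference of two solutions, accretivity gives $\|d(t-s)\|\ge\|d(t)\|-o(s)$ as $s\downarrow0$, for almost every $t$. So the Lipschitz function $\|d\|$ is nonincreasing, and $d=0$. ∎

**7.** It remains to give the two examples.

*Proof of Theorem 2.* Write the points of $K=[-1,1]^{\omega_1}$ as $k=(k_\alpha)_{\alpha<\omega_1}$. Let $E_\alpha$ consist of the continuous functions that depend only on the coordinates $k_\beta$ with $\beta<\alpha$. By the Stone–Weierstrass theorem, $E$ has density $\aleph_1$ and each of its elements depends on countably many coordinates. Thus $E=\bigcup_{\alpha<\omega_1}E_\alpha$.

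Let $W_0=E_0$ be the constants. For $\alpha>0$, choose an algebraic complement $W_\alpha$ of $\bigcup_{\beta<\alpha}E_\beta$ in $E_\alpha$. Every $x\in E$ is then uniquely a finite sum of components $x_\alpha\in W_\alpha$.

For $s\in[-1,1]$ put $b(0,s)=0$, and for $\tau>0$ put
$$b(\tau,s)=\frac{2\theta s}{\theta^2+s^2},\qquad\theta=\min(\tau,1).$$
This function is continuous in each variable separately, and $b(\tau,\pm\theta)=\pm1$ when $\tau>0$.

Let $\chi(u)=\max(-1,\min(u,1))$. For $x=x_{\alpha_1}+\dots+x_{\alpha_n}$ with $\alpha_1<\dots<\alpha_n$, define
$$\psi_0=0,\qquad\psi_i(k)=\chi\big(\psi_{i-1}(k)+2b(\|x_{\alpha_i}\|,k_{\alpha_i})\big),\qquad F(x)=\psi_n.$$
Inserting zero components does not change the result. Clearly $F(x)\in E$, $\|F(x)\|\le1$ and $F(0)=0$.

On a finite-dimensional subspace one finite list of indices serves for all $x$, and the components depend linearly on $x$. So $x\mapsto F(x)(k)$ is continuous there for each $k$. Bounded pointwise convergent sequences in $C(K)$ converge weakly. Hence $F$ is weakly continuous on the subspace.

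Let $x\ne0$, and let $\alpha$ be its largest index with $x_\alpha\ne0$. Then $x$ does not depend on $k_\alpha$. On the other hand,
$$\text{by changing only }k_\alpha\text{ we can give }F(x)(k)\text{ either of the values }\pm1.\tag{12}$$

To prove accretivity, let $x\neq y$, and let $\alpha$ be the largest index at which one of them has a nonzero component. By symmetry we may assume $x_\alpha\ne0$. Choose $k$ and $\varepsilon=\pm1$ with $\varepsilon(x-y)(k)=\|x-y\|$. Neither $x$ nor $y$ depends on $k_\alpha$, so by (12) we may also arrange that $F(x)(k)=\varepsilon$. Since $\|F(y)\|\le1$,
$$\|x-y+\lambda(F(x)-F(y))\|\ge\|x-y\|+\lambda\big(1-\varepsilon F(y)(k)\big)\ge\|x-y\|.$$

Finally, (12) shows that $x+\lambda F(x)$ is nonconstant whenever $x\ne0$. ∎

**Example.** We use a norm on $c_0$ of a familiar kind, depending locally on finitely many coordinates. Put $\phi(s)=4(|s|-\tfrac12)_+^2$ and
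$$\|x\|=\inf\Big\{s>0:\ \sum_k\phi(x_k/s)\le1\Big\}.$$
Then $\|x\|_\infty\le\|x\|\le2\|x\|_\infty$. By the implicit function theorem this norm is $C^1$ away from $0$. Its derivative at $h$ is a positive multiple of $(\phi'(h_k/\|h\|))_k$. Define
$$F(x)_k=k\,\big(x_k-\tfrac12\|x\|\big)_+ .$$

Near any $x\ne0$ only finitely many coordinates of $F$ can be nonzero, so $F$ is continuous there. It is also positively homogeneous, so it satisfies IV everywhere.

If $|x_k-y_k|>\tfrac12\|x-y\|$, then $(F(x)_k-F(y)_k)(x_k-y_k)\ge0$. Only these coordinates occur in the derivative of the norm at $x-y$. Hence $F$ is accretive.

For the unit vectors $e_k$ we have $F(e_k/\sqrt k)=\tfrac12\sqrt k\,e_k$. Thus $F$ satisfies the hypotheses of Theorem 1 with each of I, III and IV, although it is unbounded in every neighborhood of $0$.

## REFERENCES

$^1$ A. N. Tikhonov, DAN, **162**, No. 4, 763 (1965).

$^2$ M. M. Vainberg, *On the unconditional extremum of functionals and on the convergence of minimizing sequences*, DAN (1968).

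$^3$ G. J. Minty, Duke Math. J., **29**, 341 (1962).

$^4$ F. E. Browder, Bull. Amer. Math. Soc., **69**, 862 (1963).

$^5$ R. H. Martin, Jr., Proc. Amer. Math. Soc., **26**, 307 (1970).

$^6$ P. M. Fitzpatrick, P. Hess, T. Kato, Proc. Japan Acad., **48**, 275 (1972).

$^7$ T. Kato, J. Math. Soc. Japan, **19**, 508 (1967).

$^8$ F. E. Browder, *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*, Proc. Sympos. Pure Math., **18**, part 2, 1976.

$^9$ K. Deimling, Manuscripta Math., **13**, 365 (1974).

$^{10}$ C. H. Morales, Comment. Math. Univ. Carolin., **26**, 397 (1985).

$^{11}$ T. Kato, Bull. Amer. Math. Soc., **73**, 886 (1967).

$^{12}$ W. O. Ray, A. M. Walker, Nonlinear Anal., **6**, 423 (1982).

$^{13}$ I. Ekeland, J. Math. Anal. Appl., **47**, 324 (1974).

$^{14}$ R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Math., **1364**, 2nd ed., 1993.

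$^{15}$ J. R. Isbell, Comment. Math. Helv., **39**, 65 (1964).

$^{16}$ E. J. McShane, Bull. Amer. Math. Soc., **40**, 837 (1934).

$^{17}$ I. Namioka, Pacific J. Math., **51**, 515 (1974).

$^{18}$ M. G. Crandall, T. M. Liggett, Amer. J. Math., **93**, 265 (1971).
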